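# Optimal-Order Pooling Designs for a Bounded Number of Runs of Consecutive Positives

Claude

*Autonomous unpublished manuscript*

**Abstract**—A library of $n$ linearly ordered clones is screened in one stage. The positives form at most $r$ runs of at most $d$ consecutive clones, and every such positive set has to be identified. For one run, $O(d+\log n)$ pools are known to suffice. For several runs, the best earlier bound that we know of is $O(r^2d\log(n/d))$. We prove that, for every fixed $r\ge2$, the minimum number of pools is
$$\Theta\Big(\frac{d\log n}{\log d}+de\Big)$$
when up to $e$ results may be wrong, uniformly in $d\ge2$, $e\ge 0$ and $n\ge r(d+1)$. When $r$ grows and $n\ge(2rd)^5$, our upper and lower bounds differ by a factor $O(\log r)$. We also prove that, for fixed $r\ge 2$ and $n\ge4d^2$, random $k$-set designs exceed the optimum by a factor $\Omega(\log d)$, whatever the value of $k$. Our designs have a constant replication number and are decoded by a threshold rule. They rest on a way of writing a bit as the sum of three heavy-tailed integers, each of bounded entropy and each independent of the bit. The constants are large, and the results concern orders of growth.

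**Index Terms**—pooling experiment, group testing, DNA library screening, consecutive positives, $k$-set design, cover-free family, induced matching.

## 1 Introduction

Group testing, which goes back to Dorfman [6], finds the few positive members of a large population by testing subsets of it. In DNA library screening the members are clones and the subsets are pools. A pool gives a positive result when one of its clones contains the sequence being probed. We consider nonadaptive experiments, in which all pools are fixed before any result is seen, and ask how many pools are needed.

### 1.1 Combinatorial and Probabilistic Group Testing

A probabilistic design may fail on rare positive sets. A combinatorial design must succeed on every admissible one. This paper concerns combinatorial designs.

Suppose that at most $r$ arbitrary clones are positive and that $n$ is large in terms of $r$. The classical bounds on the number of pools are then
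$$\Omega\big(r^2\log n/\log r\big)\qquad\text{and}\qquad O\big(r^2\log n\big).$$
The lower bound is due to D'yachkov and Rykov [7], with later proofs by Ruszinkó [18] and Füredi [9]. Random designs give the upper bound. Arguments of the first kind leave a logarithm in the denominator, and random designs do not attain it.

### 1.2 Linear Libraries and Consecutive Positives

In a clone map, neighbouring clones overlap, so each occurrence of a sequence makes a run of consecutive clones positive. Balding and Torney [2] proposed exploiting this. Colbourn [5] showed that a single run of at most $d$ clones can be identified with $O(d+\log n)$ pools. Refinements and variants for one run appear in Müller and Jimbo [14], Bui et al. [4], Li et al. [12] and He et al. [11].

A sequence that occurs several times produces several runs. Luo and Zhang [13] introduced the multi-$d$-consecutive property to describe this. Working in a stochastic model, they screened with random $k$-set designs and chose the number of pools from an information-theoretic lower bound. Ravi and Shomorony [17] studied a related Markov model, also with small error probability.

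For combinatorial designs, Bui, Chee, Scarlett and Vu [3] showed that $O(r^2d\log(n/d))$ pools suffice when the positives lie in $r$ blocks of $d$ consecutive clones. For runs, the bound $O(r^2d\log n)$ also follows from a general theorem of Gonen, Langberg and Sprintson [10]. Counting the sets with at most $r$ runs gives a lower bound of order only $r\log n$. These results leave open whether $d$ and $\log n$ add, as they do for one run, or multiply.

### 1.3 Contribution

We show that they do neither. For every fixed $r\ge2$, and all $d\ge 2$ and $n\ge r(d+1)$, the optimal number of error-free pools has order $d\log n/\log d$. In particular, a library of any size polynomial in $d$ can be screened with $O(d)$ pools.

The lower bound adapts Füredi's argument. The main contribution is a matching construction. It shows that, in this problem, the logarithm in the denominator can be attained for arbitrarily large $n$, and that random $k$-set designs lose an unbounded factor.

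Section 2 states the results. Section 3 proves the lower bound, Section 4 treats random $k$-set designs, and Section 5 gives the construction. The lemmas are proved in the appendices.

## 2 Combinatorial Model

Throughout, $\log$ is to base 2, entropy is in bits, and $[N]=\{1,\dots,N\}$.

### 2.1 Positive Sets and Pooling Designs

Let $c_1\prec\dots\prec c_n$ be the clones. A *run* of a set $P$ of clones is a maximal consecutive subset of $P$. We consider two families of positive sets.

- $\mathcal R(n,r,d)$ consists of the sets with at most $r$ runs, each of at most $d$ clones. These are the multi-$d$-consecutive sets of [13] with at most $r$ runs.
- $\mathcal W(n,r,d)$ consists of all subsets of unions of $r$ intervals, each of at most $d$ clones. This is the model of [3], and it contains $\mathcal R(n,r,d)$.

A *pooling design* is a list of $m$ sets of clones, called pools. It is a *$k$-set design* if every clone lies in exactly $k$ pools, and $k$ is then its *replication number*. The correct result of a pool is 1 if the pool meets $P$, and 0 otherwise.

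A design *identifies a family with $e$ errors* if every $P$ in the family can be recovered whenever at most $e$ results are wrong. Equivalently, the correct results of any two members differ in at least $2e+1$ pools. Let $M(n,r,d,e)$ and $M^*(n,r,d,e)$ be the least numbers of pools that achieve this for $\mathcal R(n,r,d)$ and $\mathcal W(n,r,d)$, respectively.

### 2.2 Main Results

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $r\ge2$, $d\ge1$, $e\ge0$ and $n\ge(2rd)^5$,*
$$c\Big(\frac{r^2d\log n}{\log(rd)}+rde\Big)\le M(n,r,d,e)\le M^*(n,r,d,e)\le C\Big(\frac{r^2d\,\log r\,\log n}{\log(rd)}+rde\Big).$$
*The upper bound holds for every $n\ge rd$.*

For $d=1$ and $e=0$ these are the classical bounds of Section 1.1. Their ratio is $O(\log r)$ however large $d$ becomes.

**Corollary 1.** *Fix $r\ge2$. Uniformly in $d\ge2$, $e\ge0$ and $n\ge r(d+1)$, both $M(n,r,d,e)$ and $M^*(n,r,d,e)$ are*
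$$\Theta\Big(\frac{d\log n}{\log d}+de\Big).$$

The construction also applies when the replication number is prescribed.

**Corollary 2.** *Fix $r\ge2$. There are constants $k_0$ and $C_1$, depending only on $r$, such that the following holds for all $d\ge1$, $k\ge k_0$ and $m\ge C_1dk$. The largest $n$ for which a $k$-set design with at most $m$ pools identifies $\mathcal R(n,r,d)$ without errors is $(m/k)^{\Theta(k)}$.*

The implied constants depend only on $r$. Thus, once $m\ge C_1dk$, runs and isolated positives allow the same order of $\log n$.

## 3 A Lower Bound for All Designs

Put $N=\lfloor(n+1)/(d+1)\rfloor$. Choose $N$ intervals $I_1,\dots,I_N$ of $d$ clones each, with one clone between successive intervals. Given a design, let $B_i$ be the set of pools that meet $I_i$. For $a\in[d]$, let $D_{i,a}$ be the set of pools that contain the $a$th clone of $I_i$ and no earlier clone of $I_i$. The sets $D_{i,1},\dots,D_{i,d}$ partition $B_i$.

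**Property 1 (Private Pools).** *Suppose that the design identifies $\mathcal R(n,r,d)$ with $e$ errors. If $i\in[N]$, $J\subseteq[N]\setminus\{i\}$ and $|J|\le r-1$, then for every $a\in[d]$,*
$$\Big|D_{i,a}\setminus\bigcup_{j\in J}B_j\Big|\ge2e+1 .$$

*Proof.* Add to $\bigcup_{j\in J}I_j$ either the first $a-1$ or the first $a$ clones of $I_i$. Both sets belong to $\mathcal R(n,r,d)$, and their results differ exactly on the displayed set of pools. ∎

**Lemma 1.** *Let $r\ge2$ and $N\ge r$. Suppose that a design with $m$ pools identifies $\mathcal R(n,r,d)$ without errors, and put $s=\big\lceil m/\big(d\binom r2\big)\big\rceil$. Then*
$$N-r+1\le(2rd)^{2s}.$$

**Theorem 2 (Necessity).** *Let $r\ge2$. If $n\ge r(d+1)$, then $M(n,r,d,e)\ge rd(2e+1)$. If $n\ge(2rd)^5$, then also*
$$M(n,r,d,e)\ge\frac{r(r-1)\,d\log n}{10\log(2rd)} .$$

*Proof.* In both cases $N\ge r$. For $i\in[r]$ and $a\in[d]$, consider the set $D_{i,a}\setminus\bigcup_{j\in[r]\setminus\{i\}}B_j$. These $rd$ sets are pairwise disjoint, so Property 1 gives the first bound.

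If $n\ge(2rd)^5$, then
$$N-r+1\ge\frac n{2d}-r\ge\frac n{4d}\ge\frac n{2rd}\ge n^{4/5}.$$
Lemma 1 gives $s\ge\frac25\log n/\log(2rd)\ge2$. Therefore
$$m>(s-1)\,d\binom r2\ge\frac{s\,d\,r(r-1)}4,$$
and the second bound follows. ∎

## 4 Random $k$-set Designs

In a *random $k$-set design*, each clone independently joins a uniformly random set of $k$ of the $m$ pools. With two runs, such a design fails as soon as one run covers all the pools of a distant clone.

**Lemma 2.** *Let $d\ge2$ and $1\le k\le m$. A fixed $k$-subset of $[m]$ lies in the union of $d$ independent uniform $k$-subsets with probability at least $\exp(-m/(d-1))$.*

**Theorem 3.** *Let $r\ge2$, $d\ge2$ and $N=\lfloor(n+1)/(d+1)\rfloor\ge2$. Suppose that, for some $k$, a random $k$-set design with $m$ pools identifies $\mathcal R(n,r,d)$ without errors with probability at least $1/2$. Then*
$$m\ge(d-1)\ln(N-1).$$

*Proof.* Condition on $D_{1,1}$, which is the set of pools of the first clone of $I_1$. By Property 1, it must lie in none of $B_2,\dots,B_N$, and these sets are independent. By Lemma 2, the probability of success is at most
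$$\exp\big(-(N-1)\exp(-m/(d-1))\big).$$
This is less than $1/2$ if $m<(d-1)\ln(N-1)$. ∎

For $n\ge4d^2$ we have $N-1\ge\sqrt n-2\ge n^{1/4}$. Random $k$-set designs then need $\Omega(d\log n)$ pools. For fixed $r$, this is $\Omega(\log d)$ times the optimum.

## 5 Construction of Pooling Designs

### 5.1 Motivation and Related Work

We cut the library into blocks of $d$ clones and give each block a name. Section 3 indicates what an optimal design has to achieve for fixed $r$. A block occupies a constant fraction of all pools. Nevertheless, the pools of any one of its clones must distinguish it from all other blocks, at a rate of about $\log d$ bits per pool.

To arrange this, each clone splits the name of its block into random shares, and the address of a pool specifies values of shares. A single share is independent of the name, so all blocks can use the same $O(d)$ addresses. Three shares together determine a symbol of the name, and three labels of constant size suffice to certify that symbol.

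We use three earlier ideas.

1. Labelling a vector by a rounded inner product comes from the construction by Fischer et al. [8] of Ruzsa–Szemerédi graphs with induced matchings of linear size. In effect, that construction uses two shares, whose entropy per coordinate grows with the dimension. It gives $v^{\Omega(1/\log\log v)}$ matchings on $v$ vertices, whereas we need a power of $v$.
2. Simons [19] observed that the expectation of a sum of three random variables need not be determined by their marginal laws, although for two variables it is. We use a dyadic example of this phenomenon, given by Puccetti, Rigo, Wang and Wang [16]. What matters here is that its three variables have bounded entropy.
3. Lemma 4 is a form of the distance amplification of Alon et al. [1].

### 5.2 Witness Schemes

**Property 2 (Splitting a Bit).** *There are three probability laws on $\mathbb Z$, each of entropy $2$, with the following property. For each $\beta\in\{0,1\}$, they have a coupling $(U_1,U_2,U_3)$ such that $U_1+U_2+U_3=\beta$.*

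*Proof.* Let $\Pr(Z=j)=2^{-j-1}$ for $j\ge0$. The entropy of $Z$ is $2$. For $\beta=0$, take
$$\big(2^Z,\ 2^Z,\ -2^{Z+1}\big).$$
For $\beta=1$, toss an independent fair coin to choose between
$$\big(2^{Z+1},\ 1,\ -2^{Z+1}\big)\qquad\text{and}\qquad\big(1,\ 2^{Z+1},\ -2^{Z+1}\big).$$
In this case each of the first two entries equals $1$ with probability $\frac12$, and equals $2^j$ with probability $\frac12\cdot2^{-j}$ for $j\ge1$. This is the law of $2^Z$. ∎

A *witness scheme of size $q$ and entropy $H$* consists of:

- a set $G$ of $q$ symbols;
- three laws $\nu_1,\nu_2,\nu_3$ on a countable set $Y$, each of entropy at most $H$;
- a label map $\lambda:G\times Y\to\mathbb Z_{16}$;
- for each $g\in G$, a coupling $\pi_g$ of $\nu_1,\nu_2,\nu_3$.

It must satisfy the following condition.

**(W)** If $(y_1,y_2,y_3)$ is in the support of $\pi_g$ and $g'\in G\setminus\{g\}$, then $\lambda(g,y_a)\ne\lambda(g',y_a)$ for some $a\in[3]$.

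We call $y_1,y_2,y_3$ the *shares*. Notice that the law $\nu_a$ of a single share does not depend on $g$.

**Lemma 3.** *For every integer $b\ge1$, there is a witness scheme of size $2^b$ and entropy $24b$. There is also one of size $16$ and entropy $0$.*

### 5.3 Hashing and Slots

Condition (W) will make two blocks disagree in a constant fraction of their labels. For $r$ runs, they must disagree in all but a fraction $O(1/r)$. The next lemma achieves this with hash values that each read only $O(\log r)$ labels.

**Lemma 4.** *Let $Q\ge2$ be an integer and $t=\lceil6\ln Q\rceil$. Let $L$ be a positive multiple of $t$, and let $\ell\ge9QL$. There are sets $T_1,\dots,T_\ell\subseteq[L]\times[3]$ and maps $h_j:\mathbb Z_{16}^{T_j}\to[Q]$ such that:*

1. *each $T_j$ consists of $t$ pairs with distinct first coordinates;*
2. *if $S,S'\in\mathbb Z_{16}^{[L]\times[3]}$ differ in at least $L/2$ positions, then $h_j(S|_{T_j})=h_j(S'|_{T_j})$ for fewer than $6\ell/Q$ indices $j$.*

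The last lemma turns a law of small entropy into $O(d)$ addresses, none of which is used too often.

**Lemma 5.** *Let $\nu$ be a law on a countable set, with entropy at most $\frac18\log d$. There is a set of at most $17d$ slots, each carrying one value, and a randomized rule that assigns to $y\sim\nu$ either no slot or a slot carrying the value $y$. No slot is assigned with probability at most $1/8$. Each particular slot is assigned with probability at most $1/(16d)$.*

### 5.4 Pooling Procedure

Cut the library into *blocks* of $d$ consecutive clones. The last block may be shorter.

**Theorem 4 (Sufficiency).** *There is an absolute constant $C_0$ such that the following holds. Let $r\ge2$, $d\ge1$ and $n\ge rd$, and let $k$ be an integer with*
$$k\ge C_0\,\frac{r\log r\,\log n}{\log(rd)} .$$
*Then there is a $k$-set design with at most $1632\,rdk$ pools in which*

*(i) no pool contains two clones of the same block;*

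*(ii) for every clone and every block other than its own, fewer than $k/(4r)$ of the pools of that clone meet that block.*

*Proof.* **Step 1: parameters.** Put
$$Q=48r,\qquad t=\lceil6\ln Q\rceil,\qquad b=\Big\lfloor\frac{\log d}{192\,t}\Big\rfloor,\qquad \ell=2k .$$
If $b\ge4$, take the witness scheme of size $q=2^b$ from Lemma 3. Otherwise take the one of size $q=16$. In both cases its entropy $H$ satisfies
$$tH\le\tfrac18\log d. \tag{1}$$
Since $t=O(\log r)$, we also have
$$\log q=\max\{4,b\}\ge\frac12\Big(3+\frac{\log d}{192\,t}\Big)=\Omega\Big(\frac{\log(rd)}{\log r}\Big).$$

Let $L$ be the least multiple of $t$ with $L\ge4\log n/\log q$. As $n\ge rd$,
$$L\le t+\frac{4\log n}{\log q}=O\Big(\frac{\log r\,\log n}{\log(rd)}\Big).$$
Hence $\ell\ge9QL$ if $C_0$ is large enough. Fix sets $T_j$ and maps $h_j$ as in Lemma 4.

**Step 2: names.** At most $2^Lq^{L/2}$ words of $G^L$ lie at Hamming distance less than $L/2$ from a given word. A greedy choice therefore gives at least
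$$q^{L/2}2^{-L}\ge q^{L/4}\ge n$$
words at pairwise distance at least $L/2$. Give each block a different one of these words as its *name*.

**Step 3: pools.** For $j\in[\ell]$, let
$$\nu^{(j)}=\bigotimes_{(u,a)\in T_j}\nu_a ,$$
which is a law on $Y^{T_j}$. By (1), Lemma 5 applies to it. Fix the resulting slots and rule, to be used by all blocks.

Create a pool for each triple $(j,z,v)$, where $j\in[\ell]$, $z$ is a slot of $\nu^{(j)}$, and $v\in[Q]$. The number of pools is at most
$$2k\cdot17d\cdot48r=1632\,rdk .$$

**Step 4: candidates.** Consider a block with name $w=(w_1,\dots,w_L)$. Generate $2d$ independent *candidates*, each as follows.

1. Independently for each $u\in[L]$, draw shares $(y_{u,1},y_{u,2},y_{u,3})$ from $\pi_{w_u}$. Write $y$ for the whole array.
2. For each $j\in[\ell]$, apply the slot rule of $\nu^{(j)}$ to $y|_{T_j}$.

The pairs in $T_j$ have distinct first coordinates. Thus $y|_{T_j}$ has law $\nu^{(j)}$, whatever the name $w$.

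Call $j$ *good* for a candidate if the candidate receives a slot at index $j$ and none of the other $2d-1$ candidates receives the same slot at that index. By Lemma 5, $j$ fails to be good with probability at most
$$\frac18+\frac{2d-1}{16d}<\frac14 .$$
By Markov's inequality, a candidate has at least $\ell/2=k$ good indices with probability at least $1/2$. The expected number of such candidates is at least $d$, so some outcome of positive probability has at least $d$ of them.

Fix such an outcome. Give each clone of the block a different one of these candidates, and keep exactly $k$ of its good indices. Do this separately for every block.

**Step 5: membership.** For a name $w$ and an array $y$ of shares, define the label string
$$S(w,y)=\big(\lambda(w_u,y_{u,a})\big)_{(u,a)\in[L]\times[3]} .$$
Consider a clone with shares $y$ in the block named $w$. For each of its $k$ kept indices $j$, let $z$ be its slot, and put the clone into the pool
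$$\Big(j,\ z,\ h_j\big(S(w,y)|_{T_j}\big)\Big).$$
This defines a $k$-set design. Statement (i) holds because kept indices are good.

**Step 6: proof of (ii).** Fix a clone with shares $y$ in the block named $w$, and another block, named $w'$. The names differ in at least $L/2$ coordinates. By (W), the strings $S(w,y)$ and $S(w',y)$ differ in at least $L/2$ positions. Both strings are computed from the shares of the fixed clone.

Suppose that the pool of this clone with index $j$ contains a clone of the block $w'$, whose shares are $y'$. The two clones have the same slot, so $y'|_{T_j}=y|_{T_j}$. They also have the same hash value. Therefore
$$h_j\big(S(w,y)|_{T_j}\big)=h_j\big(S(w',y')|_{T_j}\big)=h_j\big(S(w',y)|_{T_j}\big).$$
The first and last terms do not depend on which clone of the block $w'$ was used. By Lemma 4, they are equal for fewer than $6\ell/Q=k/(4r)$ indices $j$. ∎

In Step 6, the union bound behind Lemma 4 ranges over the $2^{O(L)}$ pairs of label strings. It does not range over the names, of which there may be $q^{L/4}$. This is where the factor $\log q$ is saved.

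### 5.5 Positive Detecting Procedure

The decoder declares a clone positive if more than $3k/4$ of its pools are reported positive.

*Proof of Theorem 1.* The lower bound follows from Theorem 2. For the upper bound, apply Theorem 4 with
$$k=\max\Big\{4e+1,\ \Big\lceil C_0\frac{r\log r\,\log n}{\log(rd)}\Big\rceil\Big\}.$$
The number of pools has the claimed order.

Let $P\in\mathcal W(n,r,d)$, and suppose that at most $e<k/4$ results are wrong. A positive clone has at least $k-e>3k/4$ pools reported positive.

Now take a negative clone. By (i), the positives in its own block lie in none of its pools. The set $P$ meets at most $2r$ blocks, so by (ii) at most $k/2$ of its pools meet $P$. At most $k/2+e<3k/4$ of them are reported positive. The decoder therefore returns $P$. ∎

*Proof of Corollary 1.* For fixed $r$ and $d\ge2$, we have $\log(rd)=\Theta(\log d)$. Theorem 1 gives the upper bound, and it gives the lower bound when $n\ge(2rd)^5$. For smaller $n$ we have $\log n/\log d=O(1)$, and the bound $rd(2e+1)$ of Theorem 2 suffices. ∎

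*Proof of Corollary 2.* Different clones must lie in different sets of pools, so $n\le\binom mk\le(3m/k)^k$.

Conversely, take $C_1=1632r$ and $k_0=C_0r\log r$, and put
$$d'=\Big\lfloor\frac m{C_1k}\Big\rfloor\ge d,\qquad n=(rd')^{\lfloor k/k_0\rfloor}.$$
Theorem 4 applies with block length $d'$ and uses at most $m$ pools. As shown above, the design identifies $\mathcal W(n,r,d')$, which contains $\mathcal R(n,r,d)$. Since $rd'\ge\max\{2,\ m/(3264k)\}$, we have $\log(rd')=\Omega(\log(m/k))$. Thus $n=(m/k)^{\Omega(k)}$. ∎

## 6 Conclusion

For every fixed number $r\ge2$ of runs, with $d\ge2$ and $n\ge r(d+1)$, complete identification with $e$ errors takes $\Theta(d\log n/\log d+de)$ pools. Colbourn's additive bound is therefore special to a single run. For long runs, both the earlier upper bound and random $k$-set designs can be improved by an unbounded factor.

The proofs use the linear order only to form blocks. Theorem 1 thus also holds for a population divided into known families of size $d$, at most $r$ of which contain positives. This is a worst-case form of the community model of [15].

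We have not determined the leading constant, and our constants are far too large for laboratory use. For growing $r$, a factor $O(\log r)$ remains between our bounds. At $d=1$ it is the gap between the classical bounds.

## Appendix A: Proof of Lemma 1

We follow Füredi [9], applying his argument to each of the $d$ parts of $B_i$. Property 1 gives $m\ge1$, so $1\le s\le m$.

Call $i\in[N]$ *marked* if some set of at most $s$ pools lies in $B_i$ and in no other $B_j$. Different marked indices have different such sets. The number of marked indices is therefore at most
$$\sum_{u\le s}\binom mu\le\Big(\frac{3m}s\Big)^s\le\Big(3d\binom r2\Big)^s\le(2rd)^{2s}.$$
It remains to show that at most $r-1$ indices are unmarked.

Let $i$ be unmarked, and let $J\subseteq[N]\setminus\{i\}$ have $p\le r-1$ elements. We claim that, for every $a\in[d]$,
$$\Big|D_{i,a}\setminus\bigcup_{j\in J}B_j\Big|>(r-1-p)s. \tag{A.1}$$
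Otherwise the set on the left is a union of $r-1-p$ sets of size at most $s$. Since $i$ is unmarked, each of these lies in some $B_j$ with $j\ne i$. Then at most $r-1$ sets $B_j$ with $j\ne i$ cover $D_{i,a}$, contrary to Property 1.

Suppose that $i_0,\dots,i_{r-1}$ are distinct unmarked indices. Summing (A.1) over $a$ and $p$ gives
$$m\ge\sum_{p=0}^{r-1}\Big|B_{i_p}\setminus\bigcup_{p'<p}B_{i_{p'}}\Big|>ds\sum_{p=0}^{r-1}(r-1-p)=ds\binom r2\ge m,$$
a contradiction. ∎

## Appendix B: Proof of Lemma 2

The case $k=m$ is trivial, so let $\rho=k/m<1$. Let $B$ be the union of the $d$ random sets. Given its size, $B$ is uniformly distributed. The probability in question is therefore $\mathbb E\,\varphi(|B|)$, where
$$\varphi(x)=\prod_{i=0}^{k-1}\frac{\max\{x-i,0\}}{m-i}.$$
This function is convex, being a product of nonnegative, nondecreasing convex functions. Also $\mathbb E|B|=m-m(1-\rho)^d$. Jensen's inequality gives
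$$\mathbb E\,\varphi(|B|)\ge\Big(1-\frac{m(1-\rho)^d}{m-k}\Big)^k=\big(1-(1-\rho)^{d-1}\big)^k\ge\big(1-\exp(-x)\big)^k,$$
where $x=(d-1)\rho$. Finally,
$$-\ln\big(1-\exp(-x)\big)=\ln\Big(1+\frac1{\exp(x)-1}\Big)\le\frac1x ,$$
so the probability is at least $\exp(-k/x)=\exp(-m/(d-1))$. ∎

## Appendix C: Proof of Lemma 3

For the scheme of entropy $0$, let $Y$ be a single point, $G=\mathbb Z_{16}$ and $\lambda(g,y)=g$.

Now let $b\ge1$. By Hoeffding's inequality, the fraction of $\{0,1\}^{6b}$ within distance $3b/2$ of a given word is at most $\exp(-3b/4)\le2^{-b}$. A greedy choice gives $2^b$ words at pairwise distance at least $3b/2$. Append to each word its complement, and let $G\subseteq\{0,1\}^{12b}$ be the resulting set.

For $g,g'\in G$, the inner product $\langle g-g',g\rangle$ counts the coordinates at which $g$ is $1$ and $g'$ is $0$. This equals the distance between the two original words. Thus
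$$3\le\frac2b\,\langle g-g',g\rangle\le12\qquad(g\ne g'). \tag{C.1}$$

Let $Y=\mathbb Z^{12b}$. Define $\pi_g$ by splitting the $12b$ bits of $g$ independently, using Property 2. Each share $y_a$ then has a law $\nu_a$ that does not depend on $g$ and has entropy $24b$. Moreover,
$$y_1+y_2+y_3=g. \tag{C.2}$$
Define
$$\lambda(g,y)=\Big\lfloor\frac2b\,\langle g,y\rangle\Big\rfloor\bmod16 .$$

Suppose that (W) fails for some $g'\ne g$. If two real numbers have integer parts congruent modulo $16$, then their difference is at distance less than $1$ from $16\mathbb Z$. Hence each of the three numbers $\frac2b\langle g-g',y_a\rangle$ is at distance less than $1$ from $16\mathbb Z$.

By (C.2), their sum is $\frac2b\langle g-g',g\rangle$. It is therefore at distance less than $3$ from $16\mathbb Z$, which contradicts (C.1). ∎

## Appendix D: Proof of Lemma 4

Partition $[L]$ into $t$ classes $K_1,\dots,K_t$ of equal size. Independently for each $j$, form $T_j$ by choosing one uniform element from each $K_i\times[3]$, and let $h_j$ be a uniformly random map. The first statement holds by construction.

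Fix strings $S,S'$ that differ in at least $L/2$ positions. Let $\delta_i$ be the fraction of $K_i\times[3]$ on which they differ. Then
$$\sum_{i=1}^t\delta_i\ge\frac{L/2}{3L/t}=\frac t6 .$$
The strings agree on $T_j$ with probability
$$\prod_{i=1}^t(1-\delta_i)\le\exp(-t/6)\le\frac1Q .$$
If they do not agree on $T_j$, their hash values coincide with probability $1/Q$.

The number of coincidences is thus a sum of independent indicators with mean at most $\mu=2\ell/Q$. By the Chernoff bound, it is at least $3\mu=6\ell/Q$ with probability at most
$$\exp\big(-(3\ln3-2)\mu\big)\le\exp(-\mu)\le\exp(-18L).$$
There are at most $16^{6L}<\exp(17L)$ pairs of strings. Hence some choice of the $T_j$ and $h_j$ works for all pairs. ∎

## Appendix E: Proof of Lemma 5

Call $y$ *heavy* if $\nu(y)\ge1/d$. There are at most $d$ heavy values. Give each heavy value $\lceil16d\,\nu(y)\rceil$ slots, for a total of at most $17d$. Assign to a heavy value one of its slots uniformly at random, and assign no slot to any other value. Each slot is then assigned with probability at most $1/(16d)$.

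If $d=1$, then $\nu$ is a point mass and its value is heavy. If $d\ge2$, Markov's inequality gives
$$\Pr(y\text{ is not heavy})=\Pr\Big(\log\frac1{\nu(y)}>\log d\Big)\le\frac{\mathbb E\log(1/\nu(y))}{\log d}\le\frac18 .$$
∎
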